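# One Bottleneck Suffices: Globally Optimizing the Routing in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In `Generalized AsyncSGD`, a server keeps $m$ tasks circulating among $n$ clients by routing them at random. Alahyane, Comte, Jonckheere, and Moulines tune the routing probabilities by gradient descent on two non-convex bounds: $G$, which measures error per update, and $H$, which also accounts for wall-clock time. We ask what the global minimizers look like and whether they can be computed. We show that, up to a vanishing error, the only obstacle to convexity is the choice of one bottleneck client. For $G$, every global minimizer favors a slowest client, and an explicit square-root rule is optimal within a factor $((m+1)/(m-2))^2$. For $H$, the bottleneck can be any client, and the best of $n$ geometric programs is optimal within a factor $e^{6/\sqrt{m-1}}$. Neither factor depends on the number of clients, their speeds, or the learning rate, and both problems admit a polynomial-time approximation scheme. A bottleneck forms even among identical clients: we locate the phase transition at which uniform routing ceases to be optimal. Beyond it, uniform routing can remain a strict local minimizer while being worse than the optimum by a factor of order $m$.

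## 1 INTRODUCTION

Asynchronous federated learning (FL) lets a central server update its model whenever a client returns a gradient. In `AsyncSGD` [4] and `Generalized AsyncSGD` [3], each update triggers a new task, which joins the queue of a randomly chosen client. The routing vector $p$ therefore determines both how stale the gradients are and how often they arrive.

Alahyane et al. [1] made this dependence computable. They expressed the mean relative delays through a closed Jackson network and obtained two objectives, $G(p)$ and $H(p)$, which they minimize by gradient descent from uniform routing. They point out that the outcome may be only a local minimizer. It also has a surprising shape. Among 20 clients whose speeds differ by at most about 20%, minimizing $G$ sends more than 40% of the tasks to the slowest one.

In this paper, we ask whether such a bottleneck belongs to the global optimum, and whether that optimum can be found efficiently. We prove that $G$ always favors a slowest client, and we give algorithms that approximate the global minima of $G$ and $H$ to any prescribed accuracy.

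### 1.1 Related work

Leconte et al. [3] introduced the bound $G$ and optimized it numerically for two clusters, giving equal probabilities to clients of equal speed. The full optimization over $p$ appears in [1]. Its sequel [2] adds communication delays and energy, and tunes routing and concurrency by gradient-based methods. To our knowledge, no guarantee relative to the global minimum of $G$ or $H$ was known. Recent time-complexity results for heterogeneous data [5, 6] concern algorithms without a routing vector.

In queueing theory, the closest guarantee we know is that of Banerjee, Freund, and Lykouris [7], who extend work of Waserhole and Jost. Their convex relaxation approximates pricing problems in closed networks within a factor $1+(n-1)/m$. Their objectives are rewards on flows, and their factor tends to one only when $m\gg n$. Our objectives involve queue lengths, and FL systems often operate with $m\le n$.

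Several of our tools are classical. We use mean value analysis [8], and we compare closed networks with open ones in the spirit of Whitt's fixed-population-mean method [9], geometric bounds [10], and bottleneck limits [11]. Square-root allocations go back to Kleinrock [12], and geometric programming [13] was applied to queues in [14]. Our exchange arguments are related to Yao's majorization results for throughput [15] and to Cîrtoaje's equal variable method [16].

### 1.2 Contributions

**Solve the per-update problem.** Every global minimizer of $G$ gives its largest probability to a slowest client. An explicit rule with one scalar parameter is optimal within a factor $1+O(1/m)$ (Theorem 3.1).

**Locate the onset of the bottleneck.** For identical clients, we determine the form of all local minimizers and the exact boundary of local stability of uniform routing. We also find the threshold of its global optimality, with a sharp constant when $m$ and $n$ are large (Theorem 3.2).

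**Convexify the wall-clock problem.** Minimizing $H$ reduces to $n$ geometric programs, up to a factor $1+O(m^{-1/2})$ (Theorem 4.1). This leads to an approximation scheme for every $m$ (Corollary 4.2).

### 1.3 Notations

We write $|\cdot|$ for the $\ell_1$-norm and $y_+=\max(y,0)$. Let $\mathcal X_{n,k}=\{x\in\mathbb N^n:|x|=k\}$, and let $\mathcal P_n$ be the set of probability vectors with $n$ positive entries.

## 2 MODEL AND PRIOR RESULTS

### 2.1 Routing objectives

There are $n\ge2$ clients and $m\ge3$ tasks, and we set $N=m-1$. Client $i$ serves its queue in order of arrival, with exponential service times of rate $\mu_i$, where $0<\mu_1\le\dots\le\mu_n$. The server applies a gradient from client $i$ with step size $\eta/(np_i)$ and sends the new model to a client drawn from $p\in\mathcal P_n$.

Define the loads $\rho_i=p_i/\mu_i$. With $k$ tasks, the vector $X$ of queue lengths has stationary distribution
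$$\pi_k(x)=\frac1{Z_k}\prod_{i=1}^n\rho_i^{x_i},\qquad x\in\mathcal X_{n,k}.\tag{1}$$
Let $x_{i,k}$ be the mean of $X_i$ under $\pi_k$, and from now on write $x_i=x_{i,N}$, so that $\sum_ix_i=N$. For $k\geq1$, let $\lambda_k=Z_{k-1}/Z_k$ and $u_{i,k}=\rho_i\lambda_k$. By [1, Theorem 3.1 and Proposition 4.1], the mean relative delay $\mathbb E[D_i]$ equals $x_i$, and the update throughput is $\lambda_m$.

The objectives of [1] are
$$G=a+b\,(S+\kappa\Phi),\qquad H=\frac G{\lambda_m},\qquad\text{where}\quad S=\sum_{i=1}^n\frac1{p_i},\quad\Phi=\sum_{i=1}^n\frac{x_i}{p_i^2}.\tag{2}$$
The coefficients are $a=A/(\eta(T+1))\ge0$, $b=\eta LB/n^2>0$, and $\kappa=\eta Lm>0$. Here $A$ is the initial optimality gap, $T$ the horizon, $L$ the smoothness constant, and $B$ a measure of noise and data heterogeneity.

For $\eta$ below an explicit threshold $\eta_{\max}(p)$, the quantity $8G$ bounds the average squared gradient norm [1, 3]. As in the experiments of [1], we minimize (2) over all of $\mathcal P_n$ for a given $\eta$; Section 4.2 treats the constraint on $\eta$. Both objectives are continuous and diverge at the boundary of $\mathcal P_n$, since $\lambda_m\le|\mu|$. Their minima $G^*$ and $H^*$ are therefore attained.

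### 2.2 Queueing estimates

The function $R\mapsto(R-1)^2/R$ increases on $[1,\infty)$. Define $\gamma>1$ by
$$\frac{(\gamma-1)^2}{\gamma}=\frac1N,\qquad\text{so that}\qquad\frac mN\le\gamma\le e^{1/\sqrt N}.\tag{3}$$
The upper bound follows from $\log\gamma\le\sqrt\gamma-1/\sqrt\gamma$. The next lemma collects the estimates we need, of which the first three are standard [8, 9].

**Lemma 2.1.** *For any positive loads, any client $i$, and any $k\ge1$:*

1. *$\pi_k(X_i\ge\ell)=u_{i,k}u_{i,k-1}\cdots u_{i,k-\ell+1}$ for $1\le\ell\le k$. In particular, $u_{i,k}<1$ and $x_{i,k}=u_{i,k}(1+x_{i,k-1})$.*
2. *$\lambda_k$ and $x_{i,k}$ are non-decreasing in $k$, and $\lambda_k/k$ is non-increasing.*
3. *$x_{i,k}\le u_{i,k}/(1-u_{i,k})$.*
4. *$u_{i,N}\le\gamma\,x_i/(1+x_i)$.*

*Proof.* See Section A of the supplementary material. ∎

Applying the recursion in part 1 twice gives
$$\Phi=\lambda_N\sum_{i=1}^n\frac1{\mu_ip_i}+\lambda_N\lambda_{N-1}\sum_{i=1}^n\frac{1+x_{i,N-2}}{\mu_i^2}.\tag{4}$$

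## 3 MINIMIZE THE PER-UPDATE BOUND

### 3.1 Bottleneck and square-root rule

Let $r_i=\mu_1/\mu_i\le1$. For $q\in(0,1)$, define
$$\varphi(q)=\frac1q+\frac{\kappa}{q^2}\Big(N+\sum_{i\ge2}r_i^2\Big)+\frac1{1-q}\Big(\sum_{i\ge2}\sqrt{1+\kappa r_i/q}\Big)^2.\tag{5}$$

**Theorem 3.1.** *For all values of the parameters of Section 2.1:*

1. *Every global minimizer of $G$ attains its largest entry at a client of speed $\mu_1$.*
2. *The function $\varphi$ is strictly convex and has a unique minimizer $\hat q$. The routing vector*
$$\hat p_1=\hat q,\qquad\hat p_i=(1-\hat q)\,\frac{\sqrt{\hat q+\kappa r_i}}{\sum_{j\ge2}\sqrt{\hat q+\kappa r_j}}\quad(i\ge2)\tag{6}$$
*satisfies*
$$G(\hat p)-a\;\le\;b\,\varphi(\hat q)\;\le\;\Big(\frac{m+1}{m-2}\Big)^2(G^*-a).$$

*Proof.* The details are in Section B, and the idea is as follows. In $\Phi$, a task at client $i$ costs $1/p_i^2$. The number of tasks is fixed, so it pays to store them at the client with the largest probability, and that client stores more if it is slow. Treating it as permanently busy gives the upper bound $\varphi$. At a global minimizer, the resulting overestimate is offset by adding at most $3/(m-2)$ to its probability. ∎

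The value $\hat q$ can be found by bisection, with $O(n)$ operations per step and no normalizing constant.

### 3.2 Symmetry breaking

For $\delta\ge0$, let $p^\delta=(1+\delta,1,\dots,1)/(n+\delta)$, so that $p^0$ is uniform routing. Define
$$\psi(\chi)=\max_{0\le z\le1}\;z(1-z)\,\frac{1+2\chi z}{1+\chi z},\qquad\chi\ge0.$$
This function increases from $\psi(0)=1/4$ to the limit $1/2$.

**Theorem 3.2.** *Assume that all clients have the same speed.*

1. *Every local minimizer of $G$ is a permutation of $p^\delta$ for some $\delta\ge0$.*
2. *Uniform routing is a strict local minimizer if $\eta Lm(m-1)(2m-n-5)<n+1$. It is a strict local maximizer if the reverse strict inequality holds.*
3. *There is $\eta_c\in(0,\infty]$ such that uniform routing is a global minimizer if and only if $\eta\le\eta_c$. It satisfies*
$$\Big|\frac1{\eta_cLm^3}-\psi\Big(\frac m{n-1}\Big)\Big|\le\frac{10}m+\frac4{n-1},\tag{7}$$
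*and, whenever $m\ge7$,*
$$\frac{2(1-1/n)}{m^3}\le\eta_cL\le\frac4{m(m-1)(m-6)}.\tag{8}$$
4. *If $n\ge8$ and $m\ge7$, the transition is discontinuous. At $\eta=\eta_c$, the first inequality in part 2 holds, and some $p^\delta$ with $\delta>0$ is also a global minimizer.*

*Proof.* See Section C. ∎

### 3.3 Discussion

**The observed routing.** In [1, Section 3.3], $n=20$, $m=100$, $\mu_i=e^{i/100}$, and $\kappa=1$. There, $\hat q$ is slightly above $1/2$, and the other entries of (6) decrease slowly with speed. This is the shape reported in [1], and Theorem 3.1 certifies that (6) is within 6.3% of the global minimum. Theorem 3.2 shows that the skew needs no difference in speeds. Giving equal probabilities to equal clients can thus exclude the optimum.

**How bad can a local minimizer be?** Take identical clients and $m\le n/2+2$. Uniform routing is then a strict local minimizer for every $\eta$, and $G(p^0)-a=bn^2(1+\kappa N)$. Since $N\le n$,
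$$\varphi(1/2)=2+2(n-1)^2+4\kappa\big(N+n(n-1)\big)\le n^2(2+4\kappa).$$
For $\kappa\ge1$, it follows that
$$\frac{G(p^0)-a}{G^*-a}\ge\frac{1+\kappa N}{2+4\kappa}\ge\frac m6.$$
For example, with $n=200$, $m=100$, and $\eta L=0.01$, gradient descent started near uniform routing with small steps loses a factor of more than 16 on the routing-dependent part of $G$.

This value of $\kappa$ is the one used in [1], and it lies outside the range $\eta<\eta_{\max}(p^0)=1/(4Lmn)$. By (8), the transition itself lies inside that range once $(m-1)(m-6)>16n$.

## 4 MINIMIZE THE WALL-CLOCK BOUND

### 4.1 One geometric program per bottleneck

A geometric program minimizes a posynomial of positive variables under constraints of the form posynomial $\le$ monomial. It is convex in the logarithms of the variables [13].

Write $\tau_i=1/\mu_i$ and fix a client $j$, which we treat as always busy. The variables are a nominal throughput $\Lambda$ and, for each $i\ne j$, lower bounds $v_i$ and $s_i$ on the nominal probabilities that client $i$ is busy and idle. Keeping these two bounds separate is what makes the program geometric. Set
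$$V=\tau_j+\sum_{i\ne j}\frac{\tau_i}{v_i},\qquad W=N\tau_j^2+\sum_{i\ne j}\Big(\frac{\tau_i^2}{v_i}+\min(\tau_i,\tau_j)^2+\frac{(\tau_i^2-\tau_j^2)_+}{s_i}\Big).\tag{9}$$
Let $h_j$ be the optimal value of
$$\begin{aligned}\text{minimize}\quad&a/\Lambda+bV+b\kappa\Lambda W\\ \text{subject to}\quad&v_i+s_i\le1\ \ (i\ne j),\qquad\sum_{i\ne j}1/s_i\le N+n-1,\\&\mu_j+\sum_{i\ne j}\mu_iv_i\le\Lambda,\qquad\Lambda+\sum_{i\ne j}\mu_is_i\le|\mu|.\end{aligned}\tag{$\mathrm P_j$}$$
The program is feasible, as one sees by taking $v_i=1-s_i$ small. Its sublevel sets are compact, so $h_j$ is attained.

A feasible point defines a routing vector as follows. Put $y_j=1$ and $y_i=v_i+\beta(1-s_i-v_i)$ for $i\ne j$. By the last two constraints, we can choose $\beta\in[0,1]$ so that $\sum_i\mu_iy_i=\Lambda$. We then set
$$p_i=\mu_iy_i/\Lambda.\tag{10}$$

**Theorem 4.1.** *Let $h=\min_jh_j$, and let $\tilde p$ be obtained through (10) from a solution attaining $h$. For all values of the parameters of Section 2.1,*
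$$\gamma^{-5}h\le H^*\le H(\tilde p)\le\gamma h.$$
*In particular, $H(\tilde p)\le e^{6/\sqrt{m-1}}H^*$.*

*Proof.* See Section D. The main step assigns a bottleneck to an arbitrary routing vector. We take the fastest client whose mean delay per task, $x_i/p_i$, is at least about $\sqrt m$. Keeping this client always busy barely changes the throughput, and all faster clients together hold at most about $\sqrt m$ tasks. ∎

Our guarantees improve as $m$ grows, while small values of $m$ can be handled by dynamic programming.

**Corollary 4.2.** *Fix $\varepsilon\in(0,1)$. Given $m$ and rational $\mu,a,b,\kappa$, one can minimize $G$ or $H$ within a factor $1+\varepsilon$ in time polynomial in the size of the input.*

*Proof.* See Section E. ∎

### 4.2 Discussion

**Which client is the bottleneck?** For $H$, no fixed rank is always the right choice.

**Proposition 4.3.** *Fix $n,A,B,L,T,\eta$ and let $m\to\infty$.*

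1. *If the speeds are fixed, every minimizer of $H$ gives probability $1-o(1)$ to a fastest client.*
2. *Fix any $j$. Let $\mu_i=1$ for $i<j$, $\mu_j=\sqrt m$, and $\mu_i=m^2$ for $i>j$. Then every minimizer of $H$ satisfies $x_j=m-O(\sqrt m)$.*

*Proof.* See Section F. ∎

At high concurrency, $G$ and $H$ thus favor opposite ends of the speed range. For identical clients, part 1 also shows that $H$ is not convex when $m$ is large.

**Tuning the learning rate.** The coefficients $a$, $b$, and $b\kappa$ are monomials in $\eta$, so $\eta$ can be made a variable of $(\mathrm P_j)$. The constraint $\eta\le\eta_{\max}(p)$ can be included as well. Section D.3 shows that the factor $\gamma^6$ still holds for this joint problem.

## 5 CONCLUSION

Up to a factor that depends only on $m$ and tends to one, the routing problems of [1] become convex once a bottleneck is chosen. The choice is explicit for $G$ and requires $n$ trials for $H$. Local search can miss the bottleneck altogether.

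Our results concern the bounds $G$ and $H$. We have not run training experiments, and we do not claim that the minimizers of these bounds minimize the actual loss. It remains open whether the running time in Corollary 4.2 can be made polynomial in $1/\varepsilon$, and whether the reduction extends to the communication delays of [2].

---

# Supplementary Materials

## A Proof of Lemma 2.1

**Part 1.** Removing $\ell$ tasks from client $i$ in (1) gives $\pi_k(X_i\ge\ell)=\rho_i^\ell Z_{k-\ell}/Z_k$, which is the stated product. Summing over $\ell$ gives the recursion. Since $n\ge2$, client $i$ is empty with positive probability, so $u_{i,k}<1$.

**Part 2.** The generating series of the normalizing constants is $Z(z)=\sum_kZ_kz^k=\prod_i(1-\rho_iz)^{-1}$. Thus $(Z_k)$ is a convolution of geometric sequences. Convolution preserves log-concavity of positive sequences, so $\lambda_k$ is non-decreasing. By part 1, so is $x_{i,k}$. Summing the recursion over $i$ gives $k/\lambda_k=\sum_i\rho_i(1+x_{i,k-1})$, which is non-decreasing in $k$.

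**Part 3.** Parts 1 and 2 give $x_{i,k}\le u_{i,k}(1+x_{i,k})$.

**Part 4.** Let $F_{i,\ell}=\pi_N(X_i\ge\ell)$. By parts 1 and 2,
$$F_{i,k+\ell}\le F_{i,k}F_{i,\ell},\qquad k,\ell\ge0.\tag{11}$$
Hence $\sum_\ell\ell F_{i,\ell}=\sum_{k\ge1,\,\ell\ge0}F_{i,k+\ell}\le x_i(1+x_i)$. The same two parts give $F_{i,\ell+1}\ge u_{i,N}(1-\ell/N)F_{i,\ell}$ for $0\le\ell\le N$. Summing over $\ell$ yields
$$x_i\ge u_{i,N}(1+x_i)(1-x_i/N).$$
Put $R=u_{i,N}(1+x_i)/x_i$, which is at least $1$ by part 3. The last display says that $1-1/R\le x_i/N$, and $u_{i,N}<1$ gives $R-1\le1/x_i$. Multiplying these inequalities gives $(R-1)^2/R\le1/N$, that is, $R\le\gamma$. ∎

## B Proof of Theorem 3.1

We start with a comparison lemma, which is used again in Section C.

**Lemma B.1.** *Consider a one-parameter family of positive load vectors along which every $Z_k$ is differentiable, and let $\partial$ denote the derivative in the parameter. If $\partial Z(z)=Z(z)\sum_{\ell\ge1}c_\ell z^\ell$ with all $c_\ell\ge0$, then $\partial\log\lambda_k\le-c_k/Z_k$ for every $k\ge1$.*

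*Proof.* Comparing coefficients gives
$$\partial\log\lambda_k=\sum_{\ell=1}^{k-1}c_\ell\Big(\frac{Z_{k-1-\ell}}{Z_{k-1}}-\frac{Z_{k-\ell}}{Z_k}\Big)-\frac{c_k}{Z_k}.$$
Each bracket is non-positive, because $Z_{k-\ell}/Z_k=\lambda_k\cdots\lambda_{k-\ell+1}$ is non-decreasing in $k$. ∎

Since $\sum_ix_i=N$, we also have, for every client $j$,
$$\Phi=\frac N{p_j^2}+\sum_{i\ne j}x_i\Big(\frac1{p_i^2}-\frac1{p_j^2}\Big).\tag{12}$$

### B.1 Proof of part 1

Suppose that no client of speed $\mu_1$ attains $\max_ip_i$, and let $j$ attain it. Then $p_j>p_1$ and $\mu_j>\mu_1$. Exchanging $p_1$ and $p_j$ leaves $S$ unchanged. After relabeling, its effect on $\Phi$ is that of keeping $p$ and exchanging $\mu_1$ and $\mu_j$.

Exchanging these speeds lowers $\rho_1$ and preserves the product $\varpi=\rho_1\rho_j$. It raises the sum $\sigma=\rho_1+\rho_j$ by $(p_j-p_1)(1/\mu_1-1/\mu_j)>0$. Increase $\sigma$ continuously between its two values, with $\varpi$ fixed. The polynomial $1-\sigma z+\varpi z^2$ still factors into two terms with positive loads, and
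$$\partial_\sigma Z(z)=Z(z)\,\frac z{1-\sigma z+\varpi z^2}.$$
All coefficients $c_\ell$ of the last fraction, $\ell\ge1$, are positive. By Lemma B.1, every $\lambda_k$ strictly decreases.

No client $i\ne j$ has a larger load after the exchange, so its mean $x_i$ strictly decreases by Lemma 2.1(1). In (12), all the weights are non-negative and the weight of $x_1$ is positive. Thus $\Phi$ strictly decreases, and $p$ is not a global minimizer. ∎

### B.2 Proof of part 2

Sums, products, and positive powers of log-convex functions are log-convex. Each term of (5) is therefore convex, and the first is strictly convex. Moreover, $\varphi$ diverges at $0$ and $1$, so $\hat q$ exists and is unique.

**Upper bound.** For any positive vector $p$, normalized or not, define
$$\bar\Phi(p)=\frac1{p_1^2}\Big(N+\sum_{i\ge2}r_i^2\Big)+\sum_{i\ge2}\frac{r_i}{p_1p_i}.$$
Since $u_{1,k}<1$, we have $\lambda_k\le\mu_1/p_1$. Inserting this into (4), together with $\sum_ir_i^2x_{i,N-2}\le N-2$, gives $\Phi\le\bar\Phi$ on $\mathcal P_n$.

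Fix $p_1=q$. By the Cauchy–Schwarz inequality, $\sum_{i\ge2}(1+\kappa r_i/q)/p_i$ is minimized when $p_i\propto\sqrt{1+\kappa r_i/q}$. The corresponding value of $S+\kappa\bar\Phi$ is $\varphi(q)$. Hence $\hat p$ minimizes $S+\kappa\bar\Phi$ over $\mathcal P_n$, and $G(\hat p)-a\le b\varphi(\hat q)$.

**Lower bound.** Let $p$ minimize $G$. By part 1, after permuting clients of equal speed, we may assume that $p_1=\max_ip_i$. Write
$$u_i=u_{i,N-1},\qquad U=\sum_{i=1}^nu_i,\qquad q_0=p_1/u_1.$$
Then $u_i=r_ip_i/q_0\le u_1$ and $q_0U\le1$. Lemma 2.1(3) gives $N-1=\sum_ix_{i,N-1}\le U/(1-u_1)$. Consequently,
$$0\le q_0-p_1=q_0(1-u_1)\le\frac1{N-1}.\tag{13}$$

By Lemma 2.1(1–2), $x_i\ge u_i+u_i^2$. Using (12) with $j=1$, and then $q_0\ge p_1$, we obtain
$$\Phi(p)\ge\frac N{p_1^2}+\sum_{i\ge2}\frac{u_i+u_i^2}{p_i^2}-\frac{2U}{p_1^2}\ge\bar\Phi(q_0,p_2,\dots,p_n)-\frac{2U}{p_1^2}.$$
Equation (12) also gives $\Phi(p)\ge N/p_1^2$, so
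$$\bar\Phi(q_0,p_2,\dots,p_n)\le(1+2U/N)\,\Phi(p).$$

Set $q_1=(1+2U/N)q_0$ and $p'=(q_1,p_2,\dots,p_n)$. Multiplying the first argument of $\bar\Phi$ by a factor $c\ge1$ divides its value by at least $c$. Hence $\bar\Phi(p')\le\Phi(p)$, and clearly $S(p')\le S(p)$. By (13) and $q_0U\le1$,
$$1\le|p'|\le1+\frac1{N-1}+\frac2N\le\frac{m+1}{m-2}.$$
Normalizing $p'$ multiplies $S$ by $|p'|$ and $\bar\Phi$ by $|p'|^2$. Therefore $\varphi(\hat q)\le|p'|^2\big(S(p)+\kappa\Phi(p)\big)$, as required. ∎

## C Proof of Theorem 3.2

Scaling all speeds does not change $G$, so we take $\mu_i=1$. Equation (4) becomes
$$\Phi=\lambda_NS+(n+N-2)\lambda_N\lambda_{N-1}.\tag{14}$$

### C.1 Proof of part 1

If $p$ is not of the stated form, it has three entries, say $p_1,p_2,p_3$, with $p_1\ge p_2>p_3$. Let $\sigma$ be their sum, $\varpi$ their product, and $\omega$ the sum of their reciprocals. For $t\ge0$, define
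$$P_t(y)=y^3-\sigma y^2+(\varpi-t)(\omega y-1).$$
The roots of $P_0$ are $p_1,p_2,p_3$. For small $t>0$,
$$P_t(0)<0,\qquad P_t\big((p_2+p_3)/2\big)>0,\qquad P_t(p_2)=-t(\omega p_2-1)<0.$$
So $P_t$ has three positive roots, which tend to $p_1,p_2,p_3$ as $t\to0$. Their sum is $\sigma$ and the sum of their reciprocals is $\omega$. Substituting them for $p_1,p_2,p_3$ gives a continuous path in $\mathcal P_n$ along which $S$ is constant.

Denote the roots by $y_1,y_2,y_3$. Since $\prod_i(1-y_iz)=1-\sigma z+(\varpi-t)(\omega z^2-z^3)$, we have
$$\partial_tZ(z)=Z(z)\,\frac{z^2(\omega-z)}{\prod_{i=1}^3(1-y_iz)},\qquad\text{where}\qquad\frac{\omega-z}{1-y_1z}=\frac1{y_1}+\frac{\omega-1/y_1}{1-y_1z}.$$
As $\omega>1/y_1$, Lemma B.1 applies with $c_1=0$ and $c_\ell>0$ for $\ell\ge2$. Since $N\ge2$, the throughput $\lambda_N$ strictly decreases along the path, and $\lambda_{N-1}$ does not increase. By (14), $G$ strictly decreases, so $p$ is not a local minimizer. ∎

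### C.2 Proof of part 2

Write $p_i=(1+e_i)/n$ with $\sum_ie_i=0$, and let $E=\sum_ie_i^2$. All expansions below hold up to $O(E^{3/2})$. Coefficientwise,
$$Z(nz)=\prod_i(1-z-e_iz)^{-1}\simeq(1-z)^{-n}+\frac E2\,z^2(1-z)^{-n-2}.$$
It follows that
$$n^kZ_k\simeq\binom{n+k-1}k\Big(1+\frac{k(k-1)E}{2n(n+1)}\Big),\qquad\lambda_k\simeq\frac{nk}{n+k-1}\Big(1-\frac{(k-1)E}{n(n+1)}\Big).$$
We also have $S\simeq n^2+nE$. Substitute these into (14) and use
$$n(n+1)-n(N-1)-(N-1)(2N-3)=(n+N-1)(n+3-2N).$$
The result is
$$\Phi\simeq n^2N-nEQ_0,\qquad\text{where}\qquad Q_0=\frac{N(2N-n-3)}{n+1}.\tag{15}$$
The quadratic part of $S+\kappa\Phi$ is therefore $nE(1-\kappa Q_0)$, which proves the claim. ∎

### C.3 Proof of parts 3 and 4

At $p^0$, we have $S=n^2$ and $\Phi=n^2N$. For $\delta>0$, let
$$Q(\delta)=\frac{n^2N-\Phi(p^\delta)}{S(p^\delta)-n^2},\qquad Q^*=\sup_{\delta>0}Q(\delta).$$
By part 1, uniform routing is a global minimizer if and only if $\kappa Q^*\le1$. This defines $\eta_c$ through $1/(\eta_cLm)=(Q^*)_+$, and it remains to estimate $Q^*$.

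Put $\nu=n-1$ and $g=1/p_1^\delta=1+\nu/(1+\delta)$. Direct computation gives
$$n-g=\frac{\nu\delta}{1+\delta},\qquad S(p^\delta)-n^2=(n-g)\,\delta,\qquad\frac{n+g}\nu=1+\frac2\nu+\frac1{1+\delta}.\tag{16}$$

**Upper bound on $Q$.** Lemma 2.1(1) gives $F_{1,\ell}=(1+\delta)^\ell F_{2,\ell}$. Expanding $(1+\delta)^\ell-1$ as a geometric sum and using (11), we get
$$x_1-x_2=\delta\sum_{k\ge0,\,\ell\ge1}(1+\delta)^kF_{2,k+\ell}\le\delta(1+x_1)x_2.\tag{17}$$
Since $x_2=\dots=x_n$ and $\sum_ip_i^{-2}\ge n^3$,
$$n^2N-\Phi=(x_1-x_2)(n^2-g^2)-x_2\Big(\sum_ip_i^{-2}-n^3\Big)\le(x_1-x_2)(n^2-g^2).$$
Let $y=\nu x_2\in(0,m)$, so that $1+x_1=m-y$. By (16) and (17),
$$Q(\delta)\le y(m-y)\Big(1+\frac2\nu+\frac1{1+\delta}\Big)\le\frac{nm^2}{2\nu}.\tag{18}$$
This proves that $\eta_c>0$ and gives the lower bound in (8).

Inequality (17) is equivalent to $x_1/(1+\delta)\le(1+x_1)x_2/(1+x_2)$. Hence
$$\frac{m-y}{1+\delta}\le1+(m-y)\frac y{\nu+y}.$$
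Inserting this into the first inequality of (18), with $z=y/m$, yields
$$\frac{Q^*}{m^2}\le\psi\Big(\frac m\nu\Big)+\frac1{2\nu}+\frac1m.\tag{19}$$

**Lower bound on $Q$.** Now choose any $y\in(0,m)$ and set $\delta=\nu/y$. Since $u_{2,N}=u_{1,N}/(1+\delta)<1/(1+\delta)$, Lemma 2.1(3) gives $\nu x_2\le\nu/\delta=y$. By (12),
$$n^2N-\Phi\ge(N-y)(n^2-g^2)-y\delta(2n+\delta).$$
Dividing by $(n-g)\delta$ and using (16), we obtain
$$Q^*\ge y(N-y)\Big(1+\frac2\nu+\frac y{\nu+y}\Big)-\Big(1+2y+\frac{2y}\nu\Big)\Big(1+\frac y\nu\Big).\tag{20}$$
Replacing $N$ by $m$ changes the first term by at most $4m$, and the subtracted product is at most $6m+4m^2/\nu$. Maximizing over $y$ gives $Q^*/m^2\ge\psi(m/\nu)-10/m-4/\nu$. Together with (19), this proves (7).

Assume now that $N\ge6$. The upper bound in (8) amounts to $Q^*\ge N(N-5)/4$. By (15), $Q(\delta)\to Q_0$ as $\delta\to0$, and
$$Q_0-\frac{N(N-5)}4=\frac{N(N-1)(7-n)}{4(n+1)}.\tag{21}$$
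This settles the case $n\le7$. For $n\ge8$, taking $y=N/2$ in (20) gives
$$Q^*\ge\frac{N^2}4-N-1+\frac{N^2}{4\nu}\Big(\frac{\nu N}{2\nu+N}-\frac6N-\frac2\nu\Big)\ge\frac{N(N-5)}4,$$
because the bracket is at least $21/10-1-2/7>0$. This completes part 3.

For $n\ge8$, (21) also shows that $Q_0<Q^*$. Moreover, $\limsup_{\delta\to\infty}Q(\delta)\le0<Q^*$, so $Q^*$ is attained at some $\delta>0$. At $\kappa=1/Q^*$, this $p^\delta$ has the same value as $p^0$, and $\kappa Q_0<1$. This proves part 4. ∎

## D Proof of Theorem 4.1

Both directions use the following identity, valid for $y\in(0,1)$:
$$\frac y{1-y}\Big(\frac{\tau_i^2}{y^2}-\min(\tau_i,\tau_j)^2\Big)=\frac{\tau_i^2}y+\min(\tau_i,\tau_j)^2+\frac{(\tau_i^2-\tau_j^2)_+}{1-y}.\tag{22}$$

### D.1 From a feasible point to a routing vector

Take a feasible point of $(\mathrm P_j)$, and define $y$ and $p$ as in (10). For $i\ne j$, we have $v_i\le y_i\le1-s_i$. Since $1/p_i=\Lambda\tau_i/y_i$, it follows that $S\le\Lambda V$.

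Put $\theta=\lambda_N/\Lambda$. Then $u_{i,N}=\theta y_i$ for all $i$, so $\theta=u_{j,N}<1$. By Lemma 2.1(3),
$$x_j\le\frac\theta{1-\theta},\qquad x_i\le\frac{\theta y_i}{1-y_i}\quad(i\ne j).\tag{23}$$
The constraints give $\sum_{i\ne j}y_i/(1-y_i)\le\sum_{i\ne j}(1/s_i-1)\le N$. Summing (23) therefore yields $N\le\theta/(1-\theta)+\theta N$, that is, $(1-\theta)^2/\theta\le1/N$. By (3), $1/\theta\le\gamma$, and so $\lambda_m\ge\lambda_N\ge\Lambda/\gamma$.

Finally, (12) gives
$$\frac\Phi{\Lambda^2}=N\tau_j^2+\sum_{i\ne j}x_i\Big(\frac{\tau_i^2}{y_i^2}-\tau_j^2\Big)\le N\tau_j^2+\sum_{i\ne j}x_i\Big(\frac{\tau_i^2}{y_i^2}-\min(\tau_i,\tau_j)^2\Big).$$
The last brackets are non-negative. By (23) and (22), the right-hand side is at most $W$. Altogether,
$$H(p)\le\frac\gamma\Lambda\big(a+b\Lambda V+b\kappa\Lambda^2W\big).$$
Applying this to a solution attaining $h$ gives $H(\tilde p)\le\gamma h$.

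### D.2 From a routing vector to a feasible point

Fix any $p\in\mathcal P_n$ and let $K=1/(\gamma-1)$. By (3), $K/N=1-1/\gamma<1$. Since $\sum_ix_i=N$, some client satisfies $x_i\ge Kp_i$. Let $j$ be a fastest such client. Then
$$\xi:=\sum_{i:\,\mu_i>\mu_j}x_i\le K.$$

For every $i$, put $\bar u_i=x_i/(1+x_i)$. By Lemma 2.1(3–4),
$$\lambda_Np_i/\gamma\le\mu_i\bar u_i\le\lambda_Np_i.\tag{24}$$
For $i\ne j$, set $v_i=\bar u_i$ and $s_i=1-\bar u_i$, and let $\Lambda=\mu_j+\sum_{i\ne j}\mu_i\bar u_i$. This point is feasible for $(\mathrm P_j)$: we have $\sum_{i\ne j}1/s_i=\sum_{i\ne j}(1+x_i)\le N+n-1$, and the other constraints are equalities.

We now bound $\Lambda$, $V$, and $W$. First, $\Lambda=\sum_i\mu_i\bar u_i+\mu_j\bar u_j/x_j$. By (24) and the choice of $j$,
$$\lambda_N/\gamma\le\Lambda\le\lambda_N(1+1/K)=\gamma\lambda_N.\tag{25}$$
Next, (24) gives
$$V\le\sum_i\frac{\tau_i}{\bar u_i}\le\frac{\gamma S}{\lambda_N},\qquad W_0:=\sum_i\frac{x_i\tau_i^2}{\bar u_i^2}\le\frac{\gamma^2\Phi}{\lambda_N^2}.$$
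By (22), with $\bar u_i/(1-\bar u_i)=x_i$ and $N=\sum_ix_i$,
$$W=x_j\tau_j^2+\sum_{i\ne j}\frac{x_i\tau_i^2}{\bar u_i^2}+\sum_{i:\,\mu_i>\mu_j}x_i(\tau_j^2-\tau_i^2)\le W_0+\xi\tau_j^2.$$
The clients with $\mu_i\le\mu_j$ alone contribute at least $(N-\xi)\tau_j^2$ to $W_0$. Hence $W\le W_0N/(N-K)=\gamma W_0$.

Combining these estimates, we find
$$h_j\le\frac{\gamma a+\gamma bS+\gamma^4b\kappa\Phi}{\lambda_N}\le\gamma^4\frac{G(p)}{\lambda_N}\le\gamma^5H(p).\tag{26}$$
The last step uses $\lambda_m\le(m/N)\lambda_N\le\gamma\lambda_N$. Minimizing over $p$ gives $h\le\gamma^5H^*$, and (3) completes the proof. ∎

### D.3 Joint optimization with the learning rate

By [1, Section C], the condition $\eta\le\eta_{\max}(p)$ is equivalent to
$$\frac{16L^2m^2|\mu|}{n^2}\sum_i\frac1{\mu_i}\Big(\frac\eta{p_i}\Big)^2\le1\qquad\text{and}\qquad\frac{2L}{n^2}\sum_i\frac\eta{p_i}\le1.$$
Add these constraints to $(\mathrm P_j)$, with $\eta$ as a variable and with $1/p_i$ replaced by $\Lambda\tau_i/v_i$, where $v_j=1$. The program remains geometric.

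In Section D.1, $1/p_i\le\Lambda\tau_i/v_i$, so the resulting pair $(p,\eta)$ is admissible. In Section D.2, (24) and (25) give $\Lambda\tau_i/v_i\le\gamma^2/p_i$. An admissible pair $(p,\eta)$ thus yields a feasible point with learning rate $\eta/\gamma^2$. This replaces $\gamma a$ by $\gamma^3a$ in (26) and lowers the other two terms, so the final bound in (26) is unchanged.

## E Proof of Corollary 4.2

Let $J$ be $G$ or $H$, and let $C$ be a sufficiently large absolute constant.

**Case $m>C/\varepsilon^2$.** By Theorems 3.1 and 4.1, it suffices to minimize $\varphi$, or to solve each $(\mathrm P_j)$, within a factor $1+\varepsilon/4$. The former is a one-dimensional convex problem.

For the latter, the point $v_i=1/(8n)$, $s_i=1-3/(8n)$, $\Lambda=\mu_j+\sum_{i\ne j}\mu_i/(4n)$ is strictly feasible. Its slacks are at least inverse-exponential in a polynomial of the input size. If $\bar h$ is its objective value, all feasible points of value at most $2\bar h$ satisfy
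$$b\tau_i/(2\bar h)\le v_i\le1,\qquad1/(N+n)\le s_i\le1,\qquad\mu_j\le\Lambda\le|\mu|.$$
The ellipsoid method [17], applied in logarithmic variables, therefore runs in polynomial time.

**Case $m\le C/\varepsilon^2$.** We use state trimming, in the style of [18]. For a positive vector $p$, consider the $2m+1$ sums
$$\sum_ip_i,\qquad\sum_i\frac1{p_i},\qquad M_k=\sum_i\rho_i^k\ \ (1\le k\le m),\qquad M'_k=\sum_i\frac{\rho_i^k}{p_i^2}\ \ (1\le k\le N).$$
They determine $J(p/|p|)$, through Newton's identity $kZ_k=\sum_{\ell=1}^kM_\ell Z_{k-\ell}$ and the formula $\Phi=\sum_{k=1}^NM'_kZ_{N-k}/Z_N$. Each $Z_k$ is a polynomial of degree at most $k$ in the $M_\ell$, with non-negative coefficients. Changing the logarithm of each sum by at most $t$ thus changes $\log J(p/|p|)$ by $O(mt)$. Set $t=\varepsilon/(Cm)$.

A minimizer satisfies $1\le1/p_i\le S\le\max(1,|\mu|)J(p^0)/b$. Cover this range by a rational grid of polynomial size whose consecutive logarithms differ by at most $t/m$. Rounding the minimizer to this grid changes the logarithm of each sum by at most $t$.

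Process the clients one at a time, extending each stored partial vector by every grid value. After each step, partition the logarithms of the $2m+1$ partial sums into cubes of side $t/n$, and keep one vector per cube. Since $m$ is bounded, the number of cubes is polynomial.

Adding the same positive term to two positive sums does not increase the distance between their logarithms. By induction, the sums of some final vector are within logarithmic distance $t$ of those of the rounded minimizer. The best final vector, once normalized, thus has value at most $e^{O(mt)}\min J\le(1+\varepsilon)\min J$. ∎

## F Proof of Proposition 4.3

Since $\lambda_mp_i\le\mu_i$, every routing vector satisfies
$$\frac H{b\kappa}\ge\frac\Phi{\lambda_m}\ge\sum_i\frac{x_i}{\mu_ip_i}.\tag{27}$$

**Part 1.** Fix $p$ with $p_n$ so close to $1$ that $\rho_n>\rho_i$ for all $i<n$. For these clients, $u_{i,N}\le\rho_i/\rho_n<1$, so $x_i$ stays bounded by Lemma 2.1(3). Hence $x_n/N\to1$, and Lemma 2.1(2–3) gives $\lambda_m\to\mu_n/p_n$. It follows that $H(p)/(b\kappa N)\to1/(\mu_np_n)$. Letting $p_n\to1$ shows that $\limsup H^*/(b\kappa N)\le1/\mu_n$.

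On the other hand, (27) gives $H/(b\kappa N)\ge1/\max_i\mu_ip_i$. Minimizers therefore satisfy $\max_i\mu_ip_i\to\mu_n$, which proves the claim.

**Part 2.** In $(\mathrm P_j)$, take $v_i=1/2$ for $i<j$ and $v_i=m^{-3/2}$ for $i>j$, with $s_i=1-v_i$ and $\Lambda=\mu_j+\sum_{i\ne j}\mu_iv_i$. This point is feasible for $m\ge n$. It has $\sqrt m\le\Lambda\le n\sqrt m$ and $V,W=O(1)$. By Theorem 4.1, every minimizer of $H$ satisfies $\Phi/\lambda_m=O(\sqrt m)$.

For $i<j$, (27) now gives $x_i=O(\sqrt m)$. Next, $\Phi\ge u_{j,N}^2/p_j^2=\lambda_N^2/m$ and $\lambda_m\le2\lambda_N$, so $\lambda_N=O(m^{3/2})$. For $i>j$, this gives $u_{i,N}=O(m^{-1/2})$, and thus $x_i=o(1)$ by Lemma 2.1(3). Since $\sum_ix_i=N$, we conclude that $x_j=m-O(\sqrt m)$. ∎
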